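\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathpazo,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\SW}{\mathcal{SW}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Off}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp threshold for setwise stability in balanced random many-to-many markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies setwise stability in large random many-to-many markets. Firms have a fixed quota $p\ge2$, workers have a fixed quota $q\ge2$, both sides have the same number of positions, and utilities are sums of independent uniform values. We prove that the probability that a setwise stable matching exists tends to one if $(p-1)(q-1)<4$ and to zero if $(p-1)(q-1)>4$. For $p\ge q$, the firm-optimal pairwise stable matching is setwise stable with limiting probability $\max\{1-\theta,0\}e^{\theta}$, where $\theta=(p-1)(q-1)/4$. Above the threshold, with high probability, every worker-quasi-setwise or firm-quasi-setwise stable matching (defined through utilities) leaves a fixed positive fraction of the positions vacant. With exponential, lognormal or Pareto values, the negative results hold for all $p,q\ge2$.
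\end{abstract}

\section{Introduction}

In this paper, we ask whether a typical large many-to-many market has a matching that no coalition can improve upon. In balanced markets with additive utilities and independent uniform values, the answer changes from yes to no at an explicit threshold in the quotas.

When each worker holds one job and firms have responsive preferences, a matching that no firm-worker pair blocks is also immune to larger coalitions. This is a main reason for working with pairwise stability. The argument fails once workers hold two jobs, as in the British medical markets studied by Roth (1991). Pairwise stable matchings still exist (Roth, 1984). However, a group of agents may all gain by forming new partnerships among themselves while keeping some of their old ones. A matching that admits no such deviation is \emph{setwise stable}. It is then pairwise stable and belongs to the core. Sotomayor (1999) shows that setwise stable matchings may fail to exist, even with separable preferences.

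The literature has responded by restricting either preferences or deviations. Echenique and Oviedo (2006) and Klaus and Walzl (2009) obtain existence under strong substitutability, a condition that additive preferences with quotas usually violate. Konishi and \"Unver (2006) admit only credible deviations. Our starting point is Gui\~naz\'u, Juarez, Neme and Oviedo (2024). They compare sets of partners by the order of Blair (1988), and call a matching \emph{worker-quasi-setwise stable} if no deviating coalition has a worker who gives up a job. They prove that this property is equivalent to a pairwise one, which every pairwise stable matching satisfies. Under Blair's order, an agent never accepts a worse partner in return for a much better one. We allow these compromises, and ask whether the known counterexamples are exceptional or typical.

Let firms have quota $p\ge2$ and workers quota $q\ge2$. Suppose that both sides have the same number of positions, and that each agent adds up independent uniform values of her partners. Put $\theta=(p-1)(q-1)/4$. As the market grows, we prove the following (Theorem~\ref{thm:uniform}).
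\begin{enumerate}[(i)]
\item If $\theta<1$, a setwise stable matching exists with high probability. In particular, the core is non-empty.
\item If $\theta>1$, with high probability there is none. Moreover, every worker-quasi-setwise or firm-quasi-setwise stable matching, defined through utilities, leaves a fixed positive fraction of the positions vacant.
\item If $p\ge q$, firm-proposing deferred acceptance gives a setwise stable matching with limiting probability $\max\{1-\theta,0\}e^\theta$.
\end{enumerate}
For workers with two jobs and $p=2,3,4,5$, the limits in (iii) are approximately $0.963$, $0.824$, $0.529$ and $0$. We do not decide existence for the three critical pairs of quotas, $(3,3)$, $(2,5)$ and $(5,2)$.

The parameter $\theta$ can be defined for any continuous distribution of positive values with a regular upper tail. Statement (ii) holds in that generality, and also when the two sides differ by a small fraction of their positions (Theorem~\ref{thm:above}). For exponential, lognormal and Pareto values, $\theta$ is infinite, so two partners per agent already rule out setwise stability. Theorem~\ref{thm:below} extends (i) and (iii) to a range of power distributions when workers have quota two.

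To our knowledge, the probability that a setwise stable matching exists has not been determined before in a large random many-to-many market. The closest results concern other sources of non-existence. Kojima, Pathak and Roth (2013) show that large markets with few couples typically have a stable matching. Chin and Michelen (2026) show that large roommate markets typically have none. In many-to-many markets with a continuum of agents, Jagadeesan and Vocke (2024) and Greinecker and Vocke (2026) obtain outcomes immune to tree-shaped deviations. The deviations that decide our question are cycles.

Our proofs borrow several ideas. We count stable matchings with a many-to-many form of the integral of Knuth (1976) and Pittel (1989), and we condition on the stability of a fixed matching, as Chin and Michelen (2026) do. Above the threshold, we find cycles by depth-first search, following Krivelevich and Sudakov (2013). Below it, coalitions of every size and shape must be excluded. We relate them to the forbidden configurations of an abelian sandpile (Dhar, 1990; Gabrielov, 1993). This bounds the probability of setwise stability by a determinant, and the bound turns out to be asymptotically exact.

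The rest of the paper proceeds as follows. Section~\ref{sec:prelim} presents the model. Section~\ref{sec:count} proves a counting lemma used on both sides of the threshold. Section~\ref{sec:above} proves non-existence, and Section~\ref{sec:below} proves existence and the limiting formula. Section~\ref{sec:final} contains final remarks.

\section{Preliminaries}\label{sec:prelim}

There is a set $F$ of $n$ firms and a set $W$ of $m$ workers. Agent $a$ has a \textbf{quota} $q_a$, equal to $p$ for firms and to $q$ for workers, where $p,q\ge2$ are fixed. The market is \textbf{balanced} if $pn=qm$. Each agent $a$ assigns a \textbf{loss} $\ell_a(a')$ to each agent $a'$ on the other side. All losses are independent and uniform on $(0,1)$. We write $x_{fw}=\ell_f(w)$ and $y_{fw}=\ell_w(f)$. Given a continuous, strictly decreasing function $h:(0,1)\to(0,\infty)$, the utility of a set $T$ of at most $q_a$ partners is
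\[
V_a(T)=\sum_{a'\in T}h(\ell_a(a')).
\]
Thus, $h$ specifies the distribution of values, and $h(x)=1-x$ gives \textbf{uniform values}. The induced choice functions are substitutable. Ties have probability zero and are ignored.

A \textbf{matching} is a set $\mu\subseteq F\times W$ in which the set $\mu(a)$ of partners of each agent $a$ has at most $q_a$ elements. Since values are positive, every matching is individually rational. Agent $a$ is \textbf{full} if $|\mu(a)|=q_a$, and $\mu$ is full if every agent is. The number of \textbf{vacancies} of $\mu$ is $\sum_a(q_a-|\mu(a)|)$. A pair $(f,w)\notin\mu$ \textbf{blocks} $\mu$ if each of its members either is not full or prefers the other to a current partner. A matching without blocking pairs is \textbf{pairwise stable}. We denote the firm-optimal pairwise stable matching by $\mu_F$.

\begin{definition}
A matching $\nu$ \textbf{setwise dominates} $\mu$ via a coalition $S$ if $\nu(a)\setminus\mu(a)\subseteq S$ and $V_a(\nu(a))\ge V_a(\mu(a))$ for each $a\in S$, with at least one strict inequality. If also $\nu(a)\subseteq S$ for each $a\in S$, then $\nu$ \textbf{dominates} $\mu$.
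\end{definition}

The \textbf{setwise stable set} $\SW$ consists of the matchings that are not setwise dominated.\footnote{Requiring every member of $S$ to gain strictly gives almost surely the same set: keep only the members who obtain a new partner.} The \textbf{core} $\mathcal C$ consists of those that are not dominated. If $\mathcal S$ denotes the pairwise stable set, then $\SW\subseteq\mathcal S\cap\mathcal C$. The next definition is that of Gui\~naz\'u et al.\ (2024), with utilities in place of Blair's order.

\begin{definition}
A matching $\mu$ is \textbf{worker-quasi-setwise stable} if, whenever $\nu$ setwise dominates $\mu$ via $S$, each worker $w\in S$ has $\mu(w)\subseteq\nu(w)$. \textbf{Firm-quasi-setwise stability} is defined symmetrically.
\end{definition}

The empty matching and all setwise stable matchings have both properties.

Given $\mu$, let $c_a$ and $u_a$ be the largest and the second largest of $a$'s losses for her partners. Each is zero if there is no such partner.

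\begin{definition}
A \textbf{blocking cycle} of $\mu$ is a cyclic sequence $a_1,\dots,a_{2k}$ of distinct full agents from alternating sides, with $k\ge2$, such that no two of them are partners in $\mu$ and, for each $i$,
\[
V_{a_i}(\{a_{i-1},a_{i+1}\})>h(u_{a_i})+h(c_{a_i}).
\]
\end{definition}

Let each member of a blocking cycle replace her two worst partners by her two neighbors. The resulting matching setwise dominates $\mu$, and it dominates $\mu$ if $p=q=2$. Every member gives up a partner, so $\mu$ is neither worker-quasi-setwise nor firm-quasi-setwise stable.

\begin{example}
Let values be uniform. Take a cyclic sequence $f_1,w_1,f_2,w_2$ of full agents, no two of them partners, each with $u_a=0.3$ and $c_a=0.4$. Suppose that each has loss $0.1$ for her predecessor and $0.5$ for her successor. No two of them form a blocking pair, because $0.5>0.4$. The four form a blocking cycle, because $0.1+0.5<0.3+0.4$. \hfill$\Diamond$
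\end{example}

We now define the parameter that governs blocking cycles. For $\alpha\in\mathbb R$, let $\varphi(x)=(x^\alpha-1)/\alpha$, read as $\log x$ when $\alpha=0$. We say that $h$ has a \textbf{regular tail of index $\alpha$} if there is a positive function $\omega$ such that
\begin{equation}\label{eq:tail}
\lim_{s\to0}\frac{h(s)-h(sx)}{\omega(s)}=\varphi(x)\qquad\text{for each }x>0.
\end{equation}
By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$. This is the standard condition for a distribution to lie in an extreme value domain of attraction (de Haan and Ferreira, 2006, Chapter 1). \textbf{Power values}, $h(x)=1-x^\alpha$ with $\alpha>0$, have index $\alpha$. Exponential and lognormal values have index $0$, as do normal and Gumbel values conditioned to be positive. Pareto values have negative index.

\begin{definition}
For $0<u<c$, let $\psi(u,c)$ be the area of
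\[
R(u,c)=\{(x,x'):0<x<u,\ x'>c,\ \varphi(x)+\varphi(x')<\varphi(u)+\varphi(c)\}.
\]
For $k\ge2$, let $\kappa_k=\Ex\,\psi(U,C)/k$, where $U$ and $C$ are the $(k-1)$th and $k$th points of a unit-rate Poisson process on $(0,\infty)$. The \textbf{branching number} of the market is $\theta=\kappa_p\kappa_q\in(0,\infty]$.
\end{definition}

If $\alpha=1$, then $\psi(u,c)=u^2/2$ and $\kappa_k=(k-1)/2$. Hence, for uniform values,
\begin{equation}\label{eq:theta}
\theta=(p-1)(q-1)/4.
\end{equation}
If $\alpha=0$, then $\psi(u,c)=\int_0^u(uc/x-c)\,dx=\infty$. If $\alpha<0$, every $x'>c$ qualifies when $x$ is small. So $\theta=\infty$ whenever $\alpha\le0$. If $\alpha>0$, then $\psi$ is homogeneous of degree two and $\psi(u,c)\le2^{1/\alpha}c^2$.

Limits are taken as $n\to\infty$, and \textbf{w.h.p.} means with probability tending to one. The letter $b$ denotes a positive constant that does not depend on $n$ and may change from line to line. The notation $\Ot(\cdot)$ hides a fixed power of $\log n$, and $z^+=\max\{z,0\}$.

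\section{Counting stable matchings in a random market}\label{sec:count}

In this section, we reduce statements about all stable matchings to statements about one matching whose remaining pairs are independent. We use a weak form of stability. A matching $\mu$ is \textbf{internally stable} if no $(f,w)\notin\mu$ has both $x_{fw}<c_f$ and $y_{fw}<c_w$. Pairwise stable matchings are internally stable.

Fix degrees $k_a\le q_a$ with $\sum_fk_f=\sum_wk_w=M$. Suppose that $k_a=q_a$ for at least half of the agents on each side, so that $M$ and $m$ are of order $n$. Given a matching $\mu$ with these degrees and \textbf{scales} $s_F,s_W>0$, we define a measure $\Qb$ as follows. Give each agent an independent unit-rate Poisson process. Let $U_a$ and $C_a$ be its $(k_a-1)$th and $k_a$th points, or zero if the index is not positive. Put
\begin{equation}\label{eq:Q}
(u_f,c_f)=\frac{s_FM}{\sum_{f'}C_{f'}}\,(U_f,C_f),\qquad
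(u_w,c_w)=\frac{s_WM}{\sum_{w'}C_{w'}}\,(U_w,C_w).
\end{equation}
If some $c_a\ge1$, discard the sample, so that $\Qb$ has mass at most one. Otherwise, independently for each $(f,w)\notin\mu$, draw $(x_{fw},y_{fw})$ uniformly from
\[
(0,1)^2\setminus\bigl((0,c_f)\times(0,c_w)\bigr).
\]
Each denominator in \eqref{eq:Q} is a sum of $M$ independent unit exponentials. For fixed $\varepsilon>0$, it lies within $\varepsilon M$ of $M$ except with probability $e^{-bn}$.

\begin{lemma}\label{lem:count}
Fix $\varepsilon\in(0,1/2)$. Let $H\in[0,\infty]$, and let $\mathcal P$ be a property of $\mu$, of the numbers $u_a,c_a$, and of the losses of the pairs outside $\mu$. For large $n$, the probability that some internally stable matching with degrees $(k_a)$ satisfies both $\mathcal P$ and $\sum_{(f,w)\in\mu}c_fc_w\le H$ is at most
\[
e^{-bn}+nmM\exp\bigl(\min\{H,\sqrt{2pqM}\}\bigr)\sup\Qb(\mathcal P).
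\]
Here $b$ depends only on $p,q,\varepsilon$, and the supremum is over all $\mu$ with these degrees and all scales such that
\begin{equation}\label{eq:scales}
s_F\le\varepsilon,\qquad s_W\le\varepsilon,\qquad|Ms_Fs_W-1|\le\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $M!/\prod_ak_a!$ matchings with the given degrees, since each arises from $\prod_ak_a!$ bijections between the occupied positions of the two sides. Fix one of them, $\mu$.

The ordered losses of $a$ for her partners have constant density $k_a!$. Pass to their successive differences, starting from zero. For the firms, these are $M$ positive numbers with sum $X=\sum_fc_f$, restricted only by the conditions $c_f<1$. Lebesgue measure on $\mathbb R_+^M$ is the product of $X^{M-1}dX/(M-1)!$ and the uniform law on the simplex. The latter is the law of $M$ independent exponentials divided by their sum. This gives \eqref{eq:Q} with $s_F=X/M$. The same holds for the workers, with $Y=\sum_wc_w$ and $s_W=Y/M$.

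Given the losses in $\mu$, and writing $r=XY$, the probability of internal stability is
\[
\prod_{(f,w)\notin\mu}(1-c_fc_w)\le\exp\Bigl(-r+\sum_{(f,w)\in\mu}c_fc_w\Bigr).
\]
The last sum is at most $\min\{pX,qY\}\le\sqrt{pqr}$. Conditional on internal stability, the pairs outside $\mu$ are distributed as under $\Qb$. Therefore, the expected number of matchings in question is at most
\[
M\int_0^n\!\!\int_0^m\frac{r^{M-1}e^{-r}}{(M-1)!}\,
e^{\min\{H,\sqrt{pqr}\}}\max_\mu\Qb(\mathcal P)\,dY\,dX.
\]
The fraction is a Poisson probability, so it is at most one. Note that $r/M=Ms_Fs_W$. If $|r/M-1|>\varepsilon$, Stirling's formula bounds the fraction by $e^{-b\max\{r,M\}}$, and the integrand is exponentially small.

Otherwise, $r\le2M$. Suppose that $s_F>\varepsilon$. A sample is then kept only if $\sum_fC_f>2M$ or all full firms have $C_f<2/\varepsilon$. Both events have probability at most $e^{-bn}$, so the integrand is again exponentially small. The case $s_W>\varepsilon$ is symmetric. The rest of the integral is covered by \eqref{eq:scales}.
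\end{proof}

\section{Setwise stability above the threshold}\label{sec:above}

In this section, $h$ has a regular tail and $\theta>1$. Subsection~\ref{sub:cycles} finds a blocking cycle in every internally stable matching with few vacancies. Subsection~\ref{sub:quasi} draws the consequences for setwise and quasi-setwise stability.

\subsection{Blocking cycles}\label{sub:cycles}

An agent who is offered a good partner can afford to accept a poor one. That partner may in turn regard her as a good one, and so on. Informally, $\theta$ is the rate at which such chains multiply every two steps.

\begin{proposition}\label{prop:cycle}
There are $\delta,b>0$ such that, for large $n$ and every $m$, with probability at least $1-e^{-bn}$ every internally stable matching with at most $\delta n$ vacancies has a blocking cycle.
\end{proposition}

\begin{proof}
We will find $\varepsilon,\delta_0,b>0$ such that
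\begin{equation}\label{eq:goal}
\Qb(\mu\text{ has no blocking cycle})\le e^{-bn}
\end{equation}
for all $\mu$ with at most $\delta_0n$ vacancies and all scales satisfying \eqref{eq:scales}. This suffices. If a matching with so few vacancies exists, then $m$ is of order $n$. For $\delta\le\delta_0$, the number of degree vectors with at most $\delta n$ vacancies is at most
\[
\binom{n+m+\lfloor\delta n\rfloor}{\lfloor\delta n\rfloor}=e^{O(\delta\log(1/\delta))n}.
\]
We apply Lemma~\ref{lem:count} with $H=\infty$ to each of them, and take $\delta$ small.

\medskip
\noindent\textbf{Step 1: discretization.}
The set $\Omega=\{(u,c,x,x'):0<u<c,\ (x,x')\in R(u,c)\}$ is open. For $\eta=2^{-j}$, let $\Omega_\eta$ be the union of the half-open cubes of the grid $\eta\mathbb Z^4$ whose closures lie in $\Omega\cap(0,1/\eta)^4$. These sets increase to $\Omega$. Let $R_\eta(u,c)$ be the section of $\Omega_\eta$ at $(u,c)$, and let $\psi_\eta(u,c)$ be its area. Define $\kappa_k^\eta$ as $\kappa_k$, with $\psi_\eta$ in place of $\psi$. By monotone convergence, we can fix $\eta$ and positive numbers $\rho_F<\kappa_p^\eta$ and $\rho_W<\kappa_q^\eta$ with $\rho_F\rho_W>1$. Put $K=1/\eta$. By \eqref{eq:tail} and compactness, if $\varepsilon<\eta$ is small, then
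\begin{equation}\label{eq:gain}
h(sx)+h(sx')>h(su)+h(sc)\quad\text{for }s\le\varepsilon\text{ and }(u,c,x,x')\in\Omega_\eta.
\end{equation}

Let $s_a$ be the scale of $a$'s side. Put $R_a=R_\eta(u_a/s_a,c_a/s_a)$ if $a$ is full, and $R_a=\emptyset$ otherwise. This is a union of grid squares, and we write $|R_a|$ for its area.

The function $\psi_\eta$ is bounded and almost everywhere continuous. So, for a full firm, the mean of $\inf_{|\lambda-1|\le\varepsilon}\psi_\eta(\lambda U_f,\lambda C_f)$ tends to $p\kappa_p^\eta$ as $\varepsilon\to0$. Apply Hoeffding's inequality to these infima, and use \eqref{eq:Q} and $s_Fs_W\ge(1-\varepsilon)/(pn)$. For small $\varepsilon$ and $\delta_0$, we find that $s_Fs_W\sum_f|R_f|$ exceeds $\rho_F$ by a fixed margin, except with probability $e^{-bn}$. The same holds for the workers and $\rho_W$. Each term $s_Fs_W|R_a|$ is $O(1/n)$. Hence, there is a constant $\tau>0$ such that
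\begin{equation}\label{eq:robust}
s_Fs_W\sum_{f\in F\setminus D}|R_f|\ge\rho_F
\quad\text{and}\quad
s_Fs_W\sum_{w\in W\setminus D}|R_w|\ge\rho_W
\end{equation}
for every set $D$ of at most $(1+p+q)\lceil\tau n\rceil$ agents. From now on, we condition on numbers $u_a,c_a$ that satisfy \eqref{eq:robust}.

\medskip
\noindent\textbf{Step 2: a long chain.}
We visit agents by depth-first search, keeping a stack. An agent $a$ is \emph{available} if $R_a\ne\emptyset$ and neither she nor any of her partners in $\mu$ has been visited. When $a$ is visited, she is placed on top of the stack and receives a number $z_a$ for which
\[
J_a=\{x':(z_a,x')\in R_a\}
\]
is non-empty. Her \emph{budget} $\beta_a\in[\eta,K]$ is the length of $J_a$.

If the stack is empty, we visit any available agent, with any such number. Otherwise, the top agent $a$ \emph{tests} an available agent $a'$ on the other side whom she has not yet tested. The test succeeds if $\ell_a(a')/s_a\in J_a$ and the number $z_{a'}=\ell_{a'}(a)/s_{a'}$ makes $J_{a'}$ non-empty. In that case, we reveal both losses and visit $a'$. If the test fails, we reveal only that it failed. When $a$ has nobody left to test, she leaves the stack. We stop after $\lceil\tau n\rceil$ visits. By \eqref{eq:robust}, available agents exist until then.

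Tested pairs lie outside $\mu$, and no pair is tested twice. On the region of success, the density of the two losses is at least one. Let $Z$ be the budget obtained in a test, that is, $\beta_{a'}$ after a success and zero otherwise. Its conditional mean $\overline Z$ given the past satisfies
\[
\overline Z\ge s_Fs_W\,\beta_a|R_{a'}|.
\]
A firm $f$ that has left the stack has tested every worker who is available at the end. By \eqref{eq:robust}, the conditional means of its tests add up to at least $\rho_W\beta_f$. The symmetric statement holds for workers.

Choose $\lambda>0$ so small that $\gamma=(1-e^{-\lambda K})/(\lambda K)$ satisfies $\gamma^2\rho_F\rho_W>1$. Since $0\le Z\le K$, convexity shows that the conditional mean of $e^{-\lambda Z}$ is at most $e^{-\lambda\gamma\overline Z}$. So $\exp(\lambda\sum(\gamma\overline Z-Z))$ is a supermartingale, where the sum runs over the tests made by one side. For any $\zeta>0$, except with probability $2e^{-\lambda\zeta n}$, both sides end with $\sum Z\ge\gamma\sum\overline Z-\zeta n$.

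Let $B_F$ and $B_W$ be the total budgets of the visited firms and workers. If the final stack has fewer than $\zeta n$ agents, we obtain
\[
B_W\ge\gamma\rho_W(B_F-K\zeta n)-\zeta n,\qquad
B_F\ge\gamma\rho_F(B_W-K\zeta n)-\zeta n.
\]
Since $\gamma^2\rho_F\rho_W>1$, this gives $B_F+B_W\le K'\zeta n$, where $K'$ does not depend on $\zeta$. But $B_F+B_W\ge\eta\tau n$. Fixing $\zeta<\eta\tau/K'$, we conclude that the final stack has at least $\zeta n$ agents, except with probability $e^{-bn}$.

\medskip
\noindent\textbf{Step 3: closing the chain.}
List the stack from the bottom as $a_1,a_2,\dots$. Each $a_{i+1}$ was visited through a successful test by $a_i$, and no two of these agents are partners in $\mu$. For $j-i\ge3$ odd, consider the event that
\[
\ell_{a_j}(a_i)/s_{a_j}\in J_{a_j}
\quad\text{and}\quad
\bigl(\ell_{a_i}(a_j),\ell_{a_i}(a_{i+1})\bigr)/s_{a_i}\in R_{a_i}.
\]
By \eqref{eq:gain}, this event makes $a_i,\dots,a_j$ a blocking cycle. It confines each rescaled loss of the pair $\{a_i,a_j\}$ to a non-empty section of a union of grid squares. So it corresponds to a region of area at least $\eta^2s_Fs_W$, on which the density under $\Qb$ is at least one.

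The pair was either never tested, or tested by $a_i$ without success. The event implies $\ell_{a_i}(a_j)<u_{a_i}$, and hence implies the failure of that test. Its probability given the search is therefore at least $\eta^2s_Fs_W\ge b/n$. Given the search, distinct pairs are independent, and there are at least $bn^2$ pairs to try. All of them fail with probability at most $e^{-bn}$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Setwise and quasi-setwise stability}\label{sub:quasi}

Quasi-setwise stable matchings always exist. The next theorem shows that, above the threshold, they must leave many positions vacant.

\begin{theorem}\label{thm:above}
Let $p,q\ge2$, let $h$ have a regular tail, and let $\theta>1$. There are $\delta,b>0$ such that, for large $n$ and every $m$, the following hold with probability at least $1-e^{-bn}$.
\begin{enumerate}[(i)]
\item Every worker-quasi-setwise or firm-quasi-setwise stable matching has more than $\delta n$ vacancies.
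\item If $|pn-qm|\le\delta n$, then $\SW=\emptyset$. If also $p=q=2$, then $\mathcal S\cap\mathcal C=\emptyset$.
\end{enumerate}
In particular, this applies to all $p,q\ge2$ when the index is $\alpha\le0$.
\end{theorem}

\begin{proof}
Let $\delta$ be the constant of Proposition~\ref{prop:cycle} divided by $1+2\max\{p,q\}$, and assume the conclusion of that proposition.

\medskip
\noindent\textbf{Claim:} \emph{if $\mu$ has at most $\delta n$ vacancies and no blocking pair of two full agents, then $\mu$ has a blocking cycle.}
Let $\mu^\circ$ consist of the pairs of $\mu$ whose two members are full. It has at most $(1+2\max\{p,q\})\delta n$ vacancies. A pair violating its internal stability would consist of two agents who are full in $\mu$. That pair would lie outside $\mu$ and block $\mu$. Thus, $\mu^\circ$ is internally stable and has a blocking cycle. The members of the cycle are full in $\mu^\circ$, so they have the same partners in $\mu$. This proves the claim.
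\medskip

A blocking pair of two full agents gives a setwise domination in which both give up a partner. So does a blocking cycle. Hence, the claim implies (i).

For (ii), let $\mu\in\mathcal S$. Each firm that is not full is matched to each worker who is not full. If both kinds of agents exist, there are fewer than $q$ such firms and fewer than $p$ such workers. Otherwise, $\mu$ has exactly $|pn-qm|$ vacancies. In both cases, the claim gives a blocking cycle. Thus $\mu\notin\SW$, and $\mu\notin\mathcal C$ if $p=q=2$.
\end{proof}

\section{Setwise stability below the threshold}\label{sec:below}

In this section, the market is balanced, with $N=pn=qm$, and $h(x)=1-x^\alpha$ with $\alpha>0$. We write
\[
\Lambda=2^{1/\alpha}\qquad\text{and}\qquad\pi(\theta)=(1-\theta)^+e^\theta.
\]
Subsection~\ref{sub:da} constructs a family of pairwise stable matchings. Subsections~\ref{sub:lower} and~\ref{sub:upper} give lower and upper bounds on the probability that a given one is setwise stable. Subsection~\ref{sub:main} uses the family to obtain arbitrarily many asymptotically independent trials.

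\subsection{Deferred acceptance with truncated lists}\label{sub:da}

Let $t=t(n)\in(0,1]$ satisfy $1/t=\Ot(1)$. We run deferred acceptance one offer at a time. A firm that is not full makes an offer to its best worker not yet approached. Each worker holds her best $q$ offers among those with loss at most $t$, and rejects the others. Let $\mu_t$ be the outcome, and let $\Off$ be the set of pairs for which an offer is made.

The matching $\mu_t$ is the firm-optimal pairwise stable matching of the market from which the pairs with $y_{fw}>t$ are deleted (Roth, 1984). In particular, it depends only on the remaining pairs, and $\mu_1=\mu_F$. If $\mu_t$ is full, it is pairwise stable in the original market. The next lemma adapts familiar estimates for marriage markets (see Pittel, 1992). Put
\[
L=\lceil(\log n)^6/t\rceil=\Ot(1)\qquad\text{and}\qquad\sigma=2L/m=\Ot(1/n).
\]

\begin{lemma}\label{lem:da}
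W.h.p., $\mu_t$ is full, each agent belongs to $O(L)$ pairs of $\Off$, and $c_f\le\sigma$ for each firm $f$.
\end{lemma}

\begin{proof}
By Chernoff's bound, w.h.p.\ each firm has loss at most $\sigma$ for its best $L$ workers, and each worker is among the best $L$ for at most $2nL/m$ firms. So it suffices to show that w.h.p.\ no firm makes $L$ offers. Indeed, all firms then end full, and so do all workers, by balance.

Let $T=\lceil m(\log n)^2/t\rceil$. Interrupt the algorithm when $T$ offers have been made or some firm has made $L$ offers. Given the past, each offer goes to a uniformly chosen worker not yet approached by that firm, and her loss for it is uniform.

First, fix a worker $w$. An offer by a firm that has not approached $w$ reaches her with loss at most $t$ with probability at least $t/m$. On the event above, all but $O(L^2)$ offers are of this kind. By a binomial bound, w.h.p., if $T$ offers are made, every worker has received $q$ acceptable offers. All workers are then full. So all firms are full, and the algorithm has ended.

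Second, put $\tau=m/(4T)\le t$. W.h.p., at most $m/2$ offers have a worker's loss below $\tau$. A worker accepts the first such offer that she receives. While at most $m/2$ have been made, each offer is therefore accepted with probability at least $(1/2-L/m)\tau\ge\tau/3$. So, w.h.p., every firm that makes $L$ offers has at least $L\tau/6\ge b(\log n)^4$ of them accepted.

On the other hand, a firm loses a worker only when an acceptable offer reaches one of the at most $p$ workers that it holds. At each step, this has probability at most $pt/(m-L)$. So, w.h.p., every firm loses $O((\log n)^2)$ workers. The number of its accepted offers exceeds the number of workers it loses by at most $p$. Hence, w.h.p.\ no firm makes $L$ offers, and the interruption has no effect.
\end{proof}

Next, we measure the compromises available at a full pairwise stable matching $\mu$. For $(f,w)\notin\mu$, define
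\begin{align*}
g_{fw}&=(c_f^\alpha+u_f^\alpha-x_{fw}^\alpha)^{1/\alpha}-c_f&&\text{if }x_{fw}<u_f,\\
d_{fw}&=\bigl((c_w^\alpha+u_w^\alpha-y_{fw}^\alpha)^+\bigr)^{1/\alpha}&&\text{if }y_{fw}>c_w.
\end{align*}
In all other cases, including pairs of $\mu$, these numbers are zero. Note that $c_f+g_{fw}\le\Lambda c_f$ and $d_{fw}<u_w$.

Suppose that $g_{fw}>0$, so that $y_{fw}>c_w$ by stability. Then $f$ prefers $\{w,w'\}$ to its two worst partners exactly when $x_{fw'}<c_f+g_{fw}$. Likewise, $w$ prefers $\{f,f'\}$ to her two worst partners exactly when $y_{f'w}<d_{fw}$. Let
\[
\Theta(\mu)=\sum_{f,w}g_{fw}d_{fw}.
\]

\begin{lemma}\label{lem:theta}
For each $\zeta>0$, w.h.p.\ $\mu_t$ is full and $|\Theta(\mu_t)-\theta|\le\zeta$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the property that $\max_fc_f\le\sigma$ and $|\Theta-\theta|>\zeta$. We apply Lemma~\ref{lem:count} to full matchings, with $M=N$ and $H=N\sigma=\Ot(1)$. By Lemma~\ref{lem:da}, it suffices to show that $\Qb(\mathcal P)\le\exp(-bn^{1/5})$ for some small $\varepsilon$.

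Under $\Qb$, condition on numbers $u_a,c_a$ with $\max_fc_f\le\sigma$. The terms of $\Theta$ are independent and lie in $[0,\Lambda\sigma]$. For $(f,w)\notin\mu$, the term has mean
\[
\frac{\psi(u_f,c_f)\,\psi^*_w}{1-c_fc_w},\qquad\text{where }\ 
\psi_w^*=\int_{c_w}^1\bigl((c_w^\alpha+u_w^\alpha-y^\alpha)^+\bigr)^{1/\alpha}dy.
\]
Here $\psi^*_w\le\psi(u_w,c_w)$, with equality if $c_w\le1/\Lambda$. Including the $N$ pairs of $\mu$ changes the sum of these means by $O(N\sigma^2)=o(1)$. So the conditional mean of $\Theta$ is
\[
(1+o(1))\Bigl(\sum_f\psi(u_f,c_f)\Bigr)\Bigl(\sum_w\psi_w^*\Bigr)+o(1).
\]

Except with probability $\exp(-bn^{1/5})$, every $C_a$ is at most $n^{1/5}$. After this truncation, the variables $\psi(U_a,C_a)$ lie in $[0,\Lambda n^{2/5}]$. By Hoeffding's inequality, except with probability $\exp(-bn^{1/5})$, the sums
\[
\sum_f\psi(U_f,C_f),\qquad\sum_w\psi(U_w,C_w),\qquad
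\sum_w\psi(U_w,C_w)\one[C_w\le1/(2\Lambda\varepsilon)]
\]
and the denominators in \eqref{eq:Q} are all within $\varepsilon N$ of their means. The workers counted in the third sum then have $c_w\le2\varepsilon C_w\le1/\Lambda$.

By the homogeneity of $\psi$, the conditional mean of $\Theta$ is thus $(Ns_Fs_W)^2\kappa_p\kappa_q$, up to an error that can be made arbitrarily small by taking $\varepsilon$ small and $n$ large. By \eqref{eq:scales}, it is within $\zeta/2$ of $\theta$. By Chernoff's bound, $\Theta$ differs from its conditional mean by more than $\zeta/2$ with probability at most $2e^{-b/\sigma}$.
\end{proof}

Let $\Hc$ be the \textbf{history}, which consists of $\Off$ and the losses of its pairs. If $\mu_t$ is full, the last offer of each firm is held, so $\Off=\{(f,w):x_{fw}\le c_f\}$. Thus $g$ vanishes outside $\Off$, and $\Hc$ determines $\Theta(\mu_t)$. Changing the losses of a pair outside $\Off$ within $(c_f,1)\times(0,1)$ does not affect the algorithm. Hence, \emph{given $\Hc$, the pairs outside $\Off$ are independent and uniform on these rectangles.}

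Call $\Hc$ \textbf{good} if the conclusions of Lemma~\ref{lem:da} hold and $|\Theta(\mu_t)-\theta|\le\zeta_n$. Here $\zeta_n\to0$ slowly enough that $\Hc$ is good w.h.p. The estimates below are uniform over good histories.

\subsection{Arbitrary coalitions}\label{sub:lower}

In a setwise domination, each concession is paid for by other concessions. The following lemma bounds the probability that no set of concessions can sustain itself. It is a continuous form of the determinant bound for sandpile configurations without a forbidden part (Dhar, 1990; Gabrielov, 1993). We include a proof.

\begin{lemma}\label{lem:sand}
Let $A$ be a non-negative square matrix, indexed by a finite set $E$, with spectral radius less than one. Let $(\xi_e)_{e\in E}$ be independent and uniform on $(0,1]$. With probability at least $\det(I-A)$, there is no non-empty $B\subseteq E$ such that
\begin{equation}\label{eq:sustain}
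\xi_e\le\sum_{e'\in B}A_{ee'}\qquad\text{for each }e\in B.
\end{equation}
\end{lemma}

\begin{proof}
Let $D\subseteq(0,1]^E$ be the set of vectors for which there is no such $B$. Put $\Delta=I-A$, so that $\Delta^{-1}=\sum_{j\ge0}A^j$ is non-negative. Fix $z\in\mathbb R^E$, and consider the integer vectors $v$ with $z-\Delta v\le\one$. One is obtained by rounding a large multiple of $\Delta^{-1}\one$, and all satisfy $v\ge\Delta^{-1}(z-\one)$. Choose one with the least sum of coordinates, and put $\xi=z-\Delta v$.

Let $B\ne\emptyset$. By minimality, some coordinate $e$ of $\xi+\Delta\one_B$ exceeds one. Outside $B$, the vector $\Delta\one_B$ is non-positive. So $e\in B$ and $\xi_e>\sum_{e'\in B}A_{ee'}$. Taking singletons for $B$ shows that $\xi$ is positive. Thus $\xi\in D$.

Since $z$ was arbitrary, the translates of $D$ by the lattice $\Delta\mathbb Z^E$ cover $\mathbb R^E$. Therefore, $D$ has volume at least $|\det\Delta|$.
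\end{proof}

\begin{proposition}\label{prop:lower}
Let $q=2$ and $\theta<1$, and suppose that $\alpha\ge1$ or $p=2$. For good histories,
\[
\Pb(\mu_t\in\SW\mid\Hc)\ge\pi(\theta)-o(1).
\]
\end{proposition}

\begin{proof}
Let $E$ be the set of pairs outside $\Off$. For $e=(f,w)$ and $e'=(f',w')$ in $E$, put
\[
\xi_e=\frac{x_{fw}-c_f}{1-c_f},\qquad
A_{ee'}=\frac{g_{fw'}\,\one[y_{f'w'}\le d_{fw'}]}{1-c_f}.
\]
Given $\Hc$ and all the workers' losses, $A$ is fixed, and the $\xi_e$ are independent and uniform.

\medskip
\noindent\textbf{Claim:} \emph{if $\mu_t$ is setwise dominated, some non-empty $B\subseteq E$ satisfies \eqref{eq:sustain}.}
Let $\nu$ setwise dominate $\mu_t$ via $S$. Call a pair of $\nu\setminus\mu_t$ \emph{new} if it meets $S$. Both of its members are then in $S$. New pairs exist, because some agent gains strictly. An agent $a$ with $j\ge1$ new partners gives up at least $j$ old ones. Since she is not worse off,
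\begin{equation}\label{eq:budget}
\sum_{a'\text{ new for }a}\ell_a(a')^\alpha\le c_a^\alpha+(j-1)u_a^\alpha.
\end{equation}
Let $B$ be the set of new pairs in $E$.

Suppose that $(f,w')\in\Off$ is new. By stability, $y_{fw'}>c_{w'}$. By \eqref{eq:budget} and $q=2$, worker $w'$ has exactly one other new partner $f'$, and $y_{f'w'}\le d_{fw'}<u_{w'}$. By stability again, $(f',w')\notin\Off$. So $(f',w')\in B$. In particular, $B\ne\emptyset$.

Now let $(f,w)\in B$, and put $G(z)=(c_f^\alpha+z)^{1/\alpha}-c_f$. By \eqref{eq:budget},
\[
x_{fw}-c_f\le G\Bigl(\sum_{w'}(u_f^\alpha-x_{fw'}^\alpha)^+\Bigr)\le\sum_{w'}g_{fw'},
\]
where $w'$ runs over the other new partners of $f$. For the second inequality, if $\alpha\ge1$, then $G$ is concave with $G(0)=0$, hence subadditive. If $p=2$, the sum has at most one term. Each $w'$ with $g_{fw'}>0$ has $(f,w')\in\Off$. So it comes with a pair $(f',w')\in B$ such that $y_{f'w'}\le d_{fw'}$. This gives \eqref{eq:sustain} and proves the claim.
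\medskip

It remains to estimate the determinant. The row of $A$ indexed by $(f,w)$ depends only on $f$. So $A=PZ$, where $P$ is the $E\times F$ incidence matrix of pairs and firms. Therefore, $A$ has the same non-zero eigenvalues, with multiplicities, as the $F\times F$ matrix $\Gamma=ZP$, whose entries are
\[
\Gamma_{ff'}=\sum_{w:\,(f',w)\in E}\frac{g_{fw}\,\one[y_{f'w}\le d_{fw}]}{1-c_f}.
\]
All expectations below are conditional on $\Hc$. The columns of $\Gamma$ are independent. Its diagonal is zero, because $g$ vanishes on $E$. Put $\gamma_f=\sum_wg_{fw}d_{fw}/(1-c_f)$. Then
\[
\Ex\,\Gamma_{ff'}\le\Gamma^*_{ff'}:=\gamma_f\one[f\ne f'],\qquad
\max_f\gamma_f=\Ot(1/n),\qquad\sum_f\gamma_f=\theta+o(1).
\]

Fix $\theta'\in(\theta,1)$. Each column sum of $\Gamma$ is a sum over $w$ of independent terms of size $\Ot(1/n)$, and has mean at most $\theta+o(1)$. By Chernoff's bound, w.h.p.\ no column sum exceeds $\theta'$. Let $\widehat\Gamma$ be obtained by replacing with zero each column whose sum exceeds $\theta'$. It has independent columns and spectral radius at most $\theta'$, and it equals $\Gamma$ w.h.p.

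For non-negative matrices $X$ with spectral radius less than one, we have $\det(I-X)=\exp(-\sum_{j\ge1}\operatorname{tr}X^j/j)$. This number lies in $(0,1]$ and is non-increasing in each entry. Also, the determinant is linear in each column. By the claim and Lemma~\ref{lem:sand},
\[
\Pb(\mu_t\in\SW\mid\Hc)+o(1)\ge\Ex\det(I-\widehat\Gamma)=\det(I-\Ex\widehat\Gamma)\ge\det(I-\Gamma^*).
\]
Finally, $I-\Gamma^*$ is a diagonal matrix minus a matrix of rank one, so
\[
\det(I-\Gamma^*)=\prod_f(1+\gamma_f)\cdot\Bigl(1-\sum_f\frac{\gamma_f}{1+\gamma_f}\Bigr)\longrightarrow e^\theta(1-\theta).\qedhere
\]
\end{proof}

\subsection{Short cycles}\label{sub:upper}

Short blocking cycles give the reverse inequality. We prove it conditionally on some further information, which will let us compare different truncations. For $\tau\ge0$, let $\Gc_\tau$ consist of the set of pairs with $y_{fw}\le\tau$, together with their losses.

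\begin{proposition}\label{prop:upper}
Let $p,q\ge2$, and let $\tau=\tau(n)\ge0$ satisfy $\tau L^2\to0$. For each $\zeta>0$, w.h.p.
\[
\Pb(\mu_t\in\SW\mid\Hc,\Gc_\tau)\le\pi(\theta)+\zeta.
\]
\end{proposition}

\begin{proof}
Fix $k_0\ge2$ and a good history. A \emph{candidate} is a sequence of $k$ pairs $r_i=(f_i,w_i)$, with $2\le k\le k_0$, taken up to cyclic rotation. We require that $g_{r_i}>0$ for each $i$, that the $2k$ agents are distinct, and that $(f_i,w_j)\notin\Off$ for $i\ne j$. Its \emph{links} are the pairs $e_i=(f_i,w_{i+1})$, with indices modulo $k$. It is \emph{realized} if, for each $i$,
\[
x_{e_i}<c_{f_i}+g_{r_i}\qquad\text{and}\qquad\tau<y_{e_i}<d_{r_{i+1}}.
\]
In that case, $w_1,f_1,w_2,f_2,\dots,w_k,f_k$ is a blocking cycle.

Given $\Hc$ and $\Gc_\tau$, the pairs outside $\Off$ with $y_{fw}>\tau$ are independent and uniform on $(c_f,1)\times(\tau,1)$. Let $\lambda$ be the conditional expected number of realized candidates, and put $\lambda_0=\sum_{k=2}^{k_0}\theta^k/k$. Since $(d-\tau)^+/(1-\tau)\le d$ for $d\in[0,1]$, a candidate is realized with conditional probability at most $\prod_ig_{r_i}d_{r_i}/(1-\sigma)^k$. Hence $\lambda\le\lambda_0+o(1)$.

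Given only $\Hc$, a candidate is realized with probability at least $\prod_ig_{r_i}(d_{r_i}-\tau)^+$. Since $\sum_rg_r=O(nL\sigma)=O(L^2)$, we have $\sum_rg_r(d_r-\tau)^+=\theta+o(1)$. Among the $k$-tuples of pairs with $g>0$, only $\Ot(n^{k-1})$ fail to be candidates, and each has product $\Ot(n^{-k})$. So $\Ex(\lambda\mid\Hc)\ge\lambda_0-o(1)$. Together, the two bounds give $\lambda\to\lambda_0$ in probability.

We use the following case of Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose that each of finitely many events is independent of the family of events outside its neighborhood, and that their probabilities add up to $\lambda$. Then the probability that none occurs is within $b_1+b_2$ of $e^{-\lambda}$. Here $b_1$ is the sum of the products of the probabilities over ordered pairs of neighbors, equal ones included, and $b_2$ is the sum of the joint probabilities over ordered pairs of distinct neighbors.

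We apply this given $\Hc$ and $\Gc_\tau$, calling two candidates neighbors if they share an agent. An agent lies in $\Ot(n^{k-1})$ candidates of length $k$, each realized with probability $\Ot(n^{-k})$. So $b_1=\Ot(1/n)$.

For $b_2$, take two distinct neighbors. Let $j$ be the total number of their distinct links, and let $v$ be the number of components of the graph formed by their pairs $r_i$. Each agent involved lies on a link, and each component has at least two agents. So $j\ge v$. If $j=v$, each agent lies on exactly one link and exactly one pair $r_i$. The shared agent then determines both candidates, and they coincide. Hence $j\ge v+1$. Since $\Off$ has degrees $\Ot(1)$, there are $\Ot(n^v)$ configurations with $v$ components. Each is realized with probability $\Ot(n^{-j})$. Thus $b_2=\Ot(1/n)$.

So the conditional probability that no candidate is realized tends to $e^{-\lambda_0}$ in probability. As $k_0\to\infty$, this number tends to $(1-\theta)e^\theta$ if $\theta<1$, and to zero otherwise.
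\end{proof}

\subsection{Pairwise, setwise and corewise stability}\label{sub:main}

We now combine the two bounds.

\begin{theorem}\label{thm:below}
Consider balanced markets with $p,q\ge2$ and $h(x)=1-x^\alpha$, where $\alpha>0$.
\begin{enumerate}[(i)]
\item $\limsup\Pb(\mu_F\in\SW)\le(1-\theta)^+e^\theta$.
\item Let $q=2$ and $\theta<1$, and suppose that $\alpha\ge1$ or $p=2$. Then
\[
\Pb(\mu_F\in\SW)\to(1-\theta)e^\theta\qquad\text{and}\qquad\Pb(\SW\ne\emptyset)\to1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:upper} with $t=1$ and $\tau=0$. Together with Proposition~\ref{prop:lower}, it gives the first limit in (ii).

For the second limit, fix an integer $J$. Put $t_0=1$, $t_{j+1}=t_j^2/(\log n)^{13}$ and $\tau_j=\Lambda t_{j+1}$. For $j\le J$, the number $1/t_j$ is a fixed power of $\log n$, and $(t_j,\tau_j)$ satisfies the hypothesis of Proposition~\ref{prop:upper}. Let $\mathcal E_j$ be the event that $\mu_{t_j}$ is full and setwise stable.

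For $i>j$, the event $\mathcal E_i$ is determined by $\Gc_{\tau_j}$. Indeed, $\mu_{t_i}$ depends only on the pairs with $y_{fw}\le t_i$. If it is full, then \eqref{eq:budget} and $q=2$ show that every new pair of a setwise domination has $y_{fw}\le\Lambda c_w\le\tau_j$.

Let $Z_j=\Pb(\mathcal E_j\mid\Gc_{\tau_j})$. Proposition~\ref{prop:upper} and Jensen's inequality give $\Ex(Z_j-\pi(\theta))^+\to0$. Proposition~\ref{prop:lower} gives $\Ex Z_j\ge\pi(\theta)-o(1)$. Hence $\Ex|Z_j-\pi(\theta)|\to0$, and
\[
\Pb(\mathcal E_j^c\cap\dots\cap\mathcal E_J^c)
=(1-\pi(\theta))\,\Pb(\mathcal E_{j+1}^c\cap\dots\cap\mathcal E_J^c)+o(1).
\]
By induction, $\limsup\Pb(\SW=\emptyset)\le(1-\pi(\theta))^{J+1}$. Since $\pi(\theta)>0$ and $J$ is arbitrary, the result follows.
\end{proof}

For uniform values, the restrictions in part (ii) exclude no pair of quotas below the threshold, up to exchanging the two sides. This gives our main result.

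\begin{theorem}\label{thm:uniform}
Consider balanced markets with uniform values and fixed quotas $p,q\ge2$, and let $\theta=(p-1)(q-1)/4$.
\begin{enumerate}[(i)]
\item If $\theta<1$, then w.h.p.\ a setwise stable matching exists, and so the core contains a pairwise stable matching.
\item If $\theta>1$, there are $\delta,b>0$ such that, for large $n$, with probability at least $1-e^{-bn}$ no setwise stable matching exists and every worker-quasi-setwise or firm-quasi-setwise stable matching has more than $\delta n$ vacancies.
\item If $p\ge q$, then $\Pb(\mu_F\in\SW)\to(1-\theta)^+e^\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:theta}, $\theta$ is the branching number. Part (ii) follows from Theorem~\ref{thm:above}. In (i), we may assume $p\ge q$ by symmetry. If $p\ge q$ and $\theta<1$, then $q=2$, and Theorem~\ref{thm:below}(ii) gives (i) and (iii). If $\theta\ge1$, Theorem~\ref{thm:below}(i) gives (iii).
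\end{proof}

When $p=q=2$, Theorems~\ref{thm:above} and~\ref{thm:below} also locate the point at which the core separates from the pairwise stable set. For balanced markets with power values of any index $\alpha>0$, the probability that $\mathcal S\cap\mathcal C\ne\emptyset$ tends to one if $\theta<1$ and to zero if $\theta>1$. Both cases occur: $\theta=1/4$ at $\alpha=1$, and $\theta\to\infty$ as $\alpha\to0$ by Fatou's lemma.

\section{Concluding Remarks}\label{sec:final}

Under Blair's order, setwise stability and its quasi-stable versions reduce to pairwise conditions. We have measured how far this reduction extends when agents compare sets of partners by additive utilities. In balanced random markets with uniform values and $(p-1)(q-1)<4$, some pairwise stable matching typically resists every coalition. When $(p-1)(q-1)>4$, typically none does, and the quasi-stable notions can be met only by leaving a fixed fraction of the positions vacant.

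The outcome also depends on preference intensities. Uniform and exponential values induce the same distribution of choice functions, and hence of pairwise stable sets. Yet, in large balanced markets with quotas of two, a setwise stable matching typically exists under the first and not under the second.

Three questions remain open. First, for uniform values and quotas $(3,3)$, $(2,5)$ or $(5,2)$, we show only that deferred acceptance fails w.h.p.\ when a side with the largest quota proposes. Some other pairwise stable matching might be setwise stable. Second, our existence proof uses exact balance to obtain many different stable matchings. Since imbalance shrinks the stable set in marriage markets (Ashlagi, Kanoria and Leshno, 2017), the probability of existence in slightly unbalanced markets may have a limit strictly between zero and one. Third, our negative results do not show that the core itself is empty above the threshold.

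\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arratia, R., L. Goldstein and L. Gordon (1989): ``Two moments suffice for Poisson approximations: the Chen--Stein method,'' \emph{Annals of Probability}, 17, 9--25.

Ashlagi, I., Y. Kanoria and J. Leshno (2017): ``Unbalanced random matching markets: the stark effect of competition,'' \emph{Journal of Political Economy}, 125, 69--98.

Blair, C. (1988): ``The lattice structure of the set of stable matchings with multiple partners,'' \emph{Mathematics of Operations Research}, 13, 619--628.

Chin, B. and M. Michelen (2026): ``The random stable roommates problem typically has no solution,'' arXiv:2601.07612.

de Haan, L. and A. Ferreira (2006): \emph{Extreme Value Theory: An Introduction}, Springer.

Dhar, D. (1990): ``Self-organized critical state of sandpile automaton models,'' \emph{Physical Review Letters}, 64, 1613--1616.

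Echenique, F. and J. Oviedo (2006): ``A theory of stability in many-to-many matching markets,'' \emph{Theoretical Economics}, 1, 233--273.

Gabrielov, A. (1993): ``Abelian avalanches and Tutte polynomials,'' \emph{Physica A}, 195, 253--274.

Greinecker, M. and K. Vocke (2026): ``Many-to-many stable matching in large economies,'' arXiv:2604.26902.

Gui\~naz\'u, N., N. Juarez, P. Neme and J. Oviedo (2024): ``Quasi-stability notions in two-sided matching models,'' arXiv:2411.12533.

Jagadeesan, R. and K. Vocke (2024): ``Stability in large markets,'' \emph{Review of Economic Studies}, 91.

Klaus, B. and M. Walzl (2009): ``Stable many-to-many matchings with contracts,'' \emph{Journal of Mathematical Economics}, 45, 422--434.

Knuth, D. (1976): \emph{Mariages stables}, Presses de l'Universit\'e de Montr\'eal.

Kojima, F., P. Pathak and A. Roth (2013): ``Matching with couples: stability and incentives in large markets,'' \emph{Quarterly Journal of Economics}, 128, 1585--1632.

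Konishi, H. and M. U. \"Unver (2006): ``Credible group stability in many-to-many matching problems,'' \emph{Journal of Economic Theory}, 129, 57--80.

Krivelevich, M. and B. Sudakov (2013): ``The phase transition in random graphs: a simple proof,'' \emph{Random Structures and Algorithms}, 43, 131--138.

Pittel, B. (1989): ``The average number of stable matchings,'' \emph{SIAM Journal on Discrete Mathematics}, 2, 530--549.

Pittel, B. (1992): ``On likely solutions of a stable marriage problem,'' \emph{Annals of Applied Probability}, 2, 358--401.

Roth, A. (1984): ``Stability and polarization of interests in job matching,'' \emph{Econometrica}, 52, 47--57.

Roth, A. (1991): ``A natural experiment in the organization of entry-level labor markets: regional markets for new physicians and surgeons in the United Kingdom,'' \emph{American Economic Review}, 81, 415--440.

Sotomayor, M. (1999): ``Three remarks on the many-to-many stable matching problem,'' \emph{Mathematical Social Sciences}, 38, 55--70.

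\endgroup
\end{document}
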